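# Output-Only Adaptive Parameter Estimation under Vanishing Excitation: A Sharp Worst-Case Threshold for Continuous Finite-Order Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the state of a linearly parameterized plant is measured, one exciting interval is enough for exponential parameter convergence. This paper determines how much excitation is needed when only an output is measured. The plants are smooth, have bounded trajectories and $n$ unknown constants in a known box, and admit a contracting state observer for each frozen parameter value. The estimators are deterministic and have finitely many real states that depend continuously on the data. Suppose that the $k$th time window separates the true parameter from all others at a level of at least $ca_k$, where the sequence $a_k$ is known and $c>0$ is not. We prove that, without noise, every such plant has a convergent estimator if and only if $\sum_k a_k^s=\infty$ for some $s>0$. For $a_k=(k+1)^{-\gamma}$ we construct an estimator that converges exponentially and does not drift under small output noise of known bound. Necessity is proved with worst-case inputs on a stable bilinear plant with two states. For that plant, the least estimator order grows as $\gamma^n$ for fixed $n$, and exponentially in $n$ for fixed $\gamma>0$.

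**Index Terms**—Adaptive parameter estimation, adaptive observer, vanishing excitation, estimator order, fundamental limitation.

## I. Introduction

The classical theory of adaptive parameter estimation ties exponential convergence to persistent excitation (PE) [2]. Sustained probing is costly, so much later work has aimed at weaker conditions. For plants whose state is measured, recorded or filtered data give exponential convergence under finite excitation (FE), that is, after a single informative interval [3], [4]. Chen, Na and Huang [1] obtain this property with a Newton-based estimator whose gain and information matrix stay bounded. They close by proposing to replace the state measurement with an output measurement.

Output-only results of this kind exist when the plant can be reduced to a regression with measurable signals, as for linear and state-affine models [5], [6]. If the regressor depends on hidden states, it can be evaluated along state estimates [7], [8]. The stored data then inherit the observer error. The recent FE result [8] accordingly gives ultimate boundedness, with exact convergence when the stored residual is zero. For general nonlinear plants, supervisory observers reach a prescribed margin under PE [9], and exploratory search treats nonlinear parameters under persistency conditions [10].

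Between FE and PE lies excitation that never stops but fades. The regressor $e^{-t}$ in [1, Remark 1] is an example, and fading probing signals are designed in [11]. The question behind the proposal in [1] is thus how far PE can be relaxed once the state is hidden. To our knowledge, no necessary and sufficient condition has been given.

This paper gives one for smooth plants with bounded trajectories and a contracting frozen-parameter observer, and for deterministic finite-order estimators that are continuous in the data. Let the excitation level of the $k$th window be at least $ca_k$, with $c>0$ unknown.

1. Without noise, every plant in the class has a convergent estimator if and only if $\sum_k a_k^s=\infty$ for some $s>0$ (Theorem 4). Every polynomial decay is therefore tolerable, while exponential decay and FE are not.
2. For $a_k=(k+1)^{-\gamma}$, convergence can be made exponential (Theorem 1). Small output noise of known bound $\delta$ leaves an error of order $\delta$ times a power of $\ln(1/\delta)$ (Theorem 2).
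3. On an explicit two-state plant, the least order for this decay is $\binom{n+\lfloor n\gamma\rfloor}{n}$ up to factors depending only on $n$. It is polynomial in $n$ exactly when $n\gamma$ stays bounded (Theorem 4).

The estimator combines frozen-parameter observers [9], search [10] and Taylor models of flows [12]. The lower bound is the main step. Topological bounds for continuous encodings are classical [13], and they typically produce two records that cannot be told apart. Here most of the parameter box must remain unresolved for all time, although each exciting window determines the parameter. We achieve this by combining connected level sets [14] with a determinant estimate in the tradition of [16].

Section II formulates the problem, and Section III constructs the estimator. Sections IV and V treat convergence and robustness. Section VI analyzes the example that sets the limit, and Section VII concludes.

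**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_k$ is the $L^2$ norm on $[k,k+1]$, and $|E|$ is the Lebesgue measure of a set $E$. The number of monomials of degree at most $d$ in $n$ variables is $B_d=\binom{n+d}{n}$. The estimation error is $\tilde\Theta=\Theta-\hat\Theta$. The letter $C$ denotes constants that may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Consider the plant of [1] with an output in place of the state measurement:

$$\dot x=\varphi(x,u)+\Phi(x,u)\Theta,\qquad y=h(x)+\Delta. \tag{1}$$

Here $x\in\mathbb R^q$, the unknown constant $\Theta$ lies in $\Omega=[0,1]^n$, and $\varphi,\Phi,h$ are known and $C^\infty$. The input $u$ and the noise $\Delta$ are piecewise continuous. A trajectory is *admissible* if $u(t)\in\mathcal U$ and $x(t)\in\mathcal X$ for all $t\ge0$. Both sets are known and compact, and $\mathcal X$ is convex.

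The noise satisfies $\|\Delta(t)\|\le\delta$ with a known $\delta\in[0,\bar\delta]$, where $\bar\delta\ge0$ is fixed. We take $\delta=0$ except in Sections III and V.

*Assumption 1:* There are a smooth gain $L$, a compact set $\mathcal Z$ and constants $C_0,\lambda>0$ with the following property. For every admissible trajectory, every noise bounded by $\bar\delta$ and every $\vartheta\in\Omega$, each solution of

$$\dot z=F(z,u,y,\vartheta)\triangleq\varphi(z,u)+\Phi(z,u)\vartheta+L(z,u,y,\vartheta)\big(y-h(z)\big) \tag{2}$$

that starts in $\mathcal X$, at any time, remains in $\mathcal Z$. Moreover, the transition matrix of the linearization along it satisfies $\|\Psi(t,t')\|\le C_0e^{-\lambda(t-t')}$ for $t\ge t'$.

This is a differential counterpart of [9, Assumption 2]. It holds with $L=0$ when the plant is contracting on a forward invariant $\mathcal X$, uniformly in the input and the parameter.

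Time is scaled so that windows have unit length.

*Definition 1:* The *excitation level* $\alpha_k$ of a trajectory, $k=0,1,\dots$, is the largest number in $[0,1]$ such that

$$\|h(x)-h(x')\|_k\ge\alpha_k\|\Theta-\vartheta\| \tag{3}$$

for every $\vartheta\in\Omega$ and every solution $x'$ of the plant equation on $[k,k+1]$ with parameter $\vartheta$, the same input, and $x'(k)\in\mathcal Z$.

*Definition 2:* A *profile* is a sequence $a=(a_k)$ in $[0,1]$. An admissible trajectory is *$a$-exciting* if there is $c>0$ with $\alpha_k\ge ca_k$ for all $k$.

*Remark 1:* A positive constant profile expresses PE, in a global form comparable to [9, Assumption 3]. A nonzero profile of finite support expresses FE. If $h(x)=x$ and $\Theta$ is interior to $\Omega$, then $\alpha_k>0$ implies the FE condition $\int_k^{k+1}\Phi^\top\Phi\,dt>0$ of [1]. Indeed, a null vector of this matrix would give a second parameter with the same trajectory.

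*Definition 3:* An *estimator of order* $N\ge1$ has a state $\xi(t)\in\mathbb R^N$ with a fixed initial value, such that along admissible trajectories

$$\xi(t)=G_{t',t}\big(\xi(t'),(u,y)|_{[t',t]}\big),\qquad \hat\Theta(t)=H_t\big(\xi(t),u(t),y(t)\big) \tag{4}$$

for all $t\ge t'\ge0$. Each map $G_{t',t}(\xi,\cdot)$ is continuous in the supremum norm where it is defined, and $H_t$ is arbitrary. The estimator is *$a$-convergent* if $\hat\Theta(t)\to\Theta$ on every $a$-exciting trajectory.

*Remark 2:* Definition 3 covers locally Lipschitz differential equations, time-varying gains, and continuous resets at preset times. The clock is not counted in the order. Some regularity must be imposed, since otherwise one real number could encode the entire record. The estimator may depend on $a$, but not on $c$.

### B. Preliminary results and motivations

With a measured state, the accumulated cost in [1] is quadratic in the parameter. Its Hessian and linear term retain an informative interval exactly. With a hidden state, the cost involves the solution of (2) as a function of $\vartheta$, and a finite memory generally retains only an approximation of it. Table I shows the resulting difference.

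**TABLE I.** Estimator order needed without noise. The last column is the worst case under Assumption 1.

| Nonzero profile | State measured [1] | Output only |
|---|---|---|
| $a_k=(k+1)^{-\gamma}$, $\gamma>0$ fixed | $O(n^2+qn)$ | exponential in $n$ |
| $\sum a_k^s=\infty$ for some $s>0$ | $O(n^2+qn)$ | finite |
| $\sum a_k^s<\infty$ for all $s>0$ | $O(n^2+qn)$ | no finite order suffices |

The lower bound uses two known facts.

*Lemma 1 ([14, Theorem B]):* If $G:[-1,1]^{N+1}\to\mathbb R^N$ is continuous, then $G$ is constant on some compact connected set that meets two opposite faces of the cube.

*Proof:* We include a short argument. For each $i$, cover $\mathbb R^N$ by open sets of diameter below $1/i$, with no point in more than $N+1$ of them. The components of their preimages form an open cover of the cube with the same multiplicity bound. By Lebesgue's covering theorem, one component meets two opposite faces. Take a Hausdorff limit of the closures of these components, along a subsequence with a fixed pair of faces. ∎

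*Lemma 2 (Pólya, see [15]):* A monic real polynomial $p$ of degree $\nu\ge0$ satisfies $\sup_E|p|\ge(|E|/4)^\nu$ on every measurable $E\subset[0,1]$ of positive measure.

## III. Parameter Estimation under Vanishing Excitation

Fix a degree $d\ge0$ and a point $x^\circ\in\mathcal X$. The estimator performs a sequence of *tests* on nonoverlapping time intervals. A test is specified by a window $[k,k+1]$, an integer warm-up time $w\le k$, a gain $\Gamma>0$ and a center $\chi\in\Omega$. The first three are preset. The center is either preset or equal to the current estimate.

Let $z(t,\vartheta)$ solve (2) with $z(k-w,\vartheta)=x^\circ$. Let $\mathsf T$ denote the Taylor polynomial of degree $d$ in $\vartheta$ at $\chi$. By the chain rule, $Z=\mathsf Tz$ obeys

$$\dot Z=\mathsf T\big[F(Z,u,y,\vartheta)\big],\qquad Z(k-w,\cdot)=x^\circ, \tag{5}$$

which is a differential equation for $qB_d$ coefficients. On the window, the estimator accumulates the cost

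$$J(\vartheta)=\int_k^{k+1}\big\|y(t)-\mathsf T[h(Z)](t,\vartheta)\big\|^2dt. \tag{6}$$

This is a polynomial with $B_{2d}$ coefficients. For $d=1$ it is a quadratic cost, as in [1].

The cost is reliable only near $\chi$ and after the transient has decayed. We therefore add the sizes of the neglected terms and set

$$U(\vartheta)=\sqrt{J(\vartheta)}+\|\vartheta-\chi\|^{d+1}+e^{-\lambda w}+\delta,\qquad \bar U=\min_\Omega U>0. \tag{7}$$

A minimizer of $U$ need not be continuous in the data, so we use the mean

$$\bar\vartheta=\frac{\int_\Omega\vartheta\,\max\{2\bar U-U(\vartheta),0\}\,d\vartheta}{\int_\Omega\max\{2\bar U-U(\vartheta),0\}\,d\vartheta}. \tag{8}$$

At time $k+1$ the estimate is updated by

$$\hat\Theta^+=\text{the point nearest to }\hat\Theta\text{ in the ball }\{\vartheta:\|\vartheta-\bar\vartheta\|\le\Gamma\bar U\}. \tag{9}$$

The estimate starts in $\Omega$ and is constant between updates. It stays in $\Omega$, because $\hat\Theta^+$ lies on the segment from $\hat\Theta$ to $\bar\vartheta$.

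The denominator in (8) is positive, so (9) is continuous in $\hat\Theta$, $\chi$ and the coefficients of $J$. Any schedule of tests thus defines an estimator in the sense of Definition 3, of order

$$N_d=qB_d+B_{2d}+n. \tag{10}$$

*Lemma 3:* The estimator states are bounded. Moreover, there is $C_1$, depending only on the plant, the observer and $d$, such that in every test

$$\alpha_k\|\vartheta-\Theta\|\le C_1U(\vartheta)\quad(\vartheta\in\Omega),\qquad U(\Theta)\le C_1\big(\|\Theta-\chi\|^{d+1}+e^{-\lambda w}+\delta\big). \tag{11}$$

*Proof:* Each $\vartheta$-derivative of $z$ solves the linearization of (2) with zero initial value. Its forcing term is a polynomial in lower derivatives, with bounded coefficients. By Assumption 1 and induction, all derivatives up to order $d+1$ are bounded, uniformly in the test, the trajectory, $t$ and $\vartheta$. This bounds the estimator states.

Put $\varepsilon(\vartheta)=\|y-h(z(\cdot,\vartheta))\|_k$. Taylor's theorem now gives

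$$\big|\varepsilon(\vartheta)-\sqrt{J(\vartheta)}\big|\le C\|\vartheta-\chi\|^{d+1}.$$

Let $x'$ solve the plant equation with parameter $\vartheta$ and $x'(k)=z(k,\vartheta)$. As long as $\|x'-z\|\le1$ on the window, Gronwall's inequality gives $\|x'-z\|\le C'\varepsilon(\vartheta)$ for a fixed $C'$. If $C'\varepsilon(\vartheta)<1$, this bound holds on the whole window, and (3) yields

$$\alpha_k\|\vartheta-\Theta\|\le C\big(\varepsilon(\vartheta)+\delta\big).$$

If $C'\varepsilon(\vartheta)\ge1$, the same inequality holds because its left side is at most $\sqrt n$. This proves the first part of (11).

For $\mu\in[0,1]$, let $z_\mu$ solve (2) with $\vartheta=\Theta$, measurement $h(x)+\mu\Delta$, and initial value $(1-\mu)x(k-w)+\mu x^\circ\in\mathcal X$. Then $z_0=x$ and $z_1=z(\cdot,\Theta)$. Assumption 1 bounds $\partial_\mu z_\mu$ by $C(e^{-\lambda w}+\delta)$ on the window. Hence $\varepsilon(\Theta)\le C(e^{-\lambda w}+\delta)$, which proves the second part. ∎

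Call a test *valid* if $\Gamma\alpha_k\ge2C_1$.

*Lemma 4:* A valid test gives

$$\|\tilde\Theta^+\|\le\min\Big\{\|\tilde\Theta\|,\ 2C_1\Gamma\big(\|\Theta-\chi\|^{d+1}+e^{-\lambda w}+\delta\big)\Big\}. \tag{12}$$

*Proof:* Every $\vartheta$ with positive weight in (8) has $U(\vartheta)<2\bar U$. By (11), it lies within $2C_1\bar U/\alpha_k\le\Gamma\bar U$ of $\Theta$. The mean $\bar\vartheta$ does too, so the ball in (9) contains $\Theta$. Projection onto the ball cannot increase the distance to $\Theta$, and it leaves a distance of at most $2\Gamma\bar U\le2\Gamma U(\Theta)$. Now apply (11). ∎

A *sweep of resolution* $m$ consists of $m^n$ tests, centered at the midpoints of the $m^n$ equal subcubes of $\Omega$. One of these centers is within $\sqrt n/(2m)$ of $\Theta$.

For the profile $a_k=(k+1)^{-\gamma}$, $\gamma\ge0$, we use the following *doubling schedule*. Choose an integer $d\ge2$ and a number $b$ with $\gamma<b<d/n$. For $j\ge7$, all tests in the epoch $[2^j,2^{j+1}]$ have gain $\Gamma=2^{bj}$.

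- The first half of the epoch contains a sweep with warm-up $j^2$ and resolution $m_j=\big\lfloor(2^{j-1}/(j^2+1))^{1/n}\big\rfloor$.
- The second half is one test with warm-up $2^{j-1}-1$, centered at the current estimate.

*Remark 3:* The sweep finds a neighborhood of $\Theta$, and the long test is a Newton-type step of order $d+1$. The growing gain removes the need to know $c$ or $C_1$. The update requires a minimization and an integration over $\Omega$, and we make no claim about its computational cost. Linearity in $\Theta$ is not used in Sections III–V.

## IV. Convergence Analysis

*Theorem 1:* Let Assumption 1 hold and let $\delta=0$.

1. If $\sum_ka_k^s=\infty$ for some $s>0$, and $d+1>n/s$, then some schedule makes (5)–(9) an $a$-convergent estimator of order $N_d$.
2. If $\alpha_k\ge c(k+1)^{-\gamma}$ for all $k$, the doubling schedule gives $\|\tilde\Theta(t)\|\le e^{-\lambda t/16}$ for all $t\ge T_c$. The time $T_c$ depends on the trajectory only through $c$.

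*Proof:* 1) Choose $s'$ with $n/(d+1)<s'<s$. Put

$$\mathcal K_j=\{k:a_k\ge2^{-j}\},\qquad m'_j=\lceil2^{js'/n}\rceil.$$

For every $k_0$ there are arbitrarily large $j$ such that $\mathcal K_j\cap[k_0,\infty)$ has at least $(j^2+1)(m_j')^n$ elements. Otherwise $\#\mathcal K_j\le Cj^22^{js'}$ for all $j\ge1$, and then

$$\sum_ka_k^s\le\sum_{j\ge1}2^{-(j-1)s}\,\#\mathcal K_j<\infty.$$

Schedule sweeps one after another. If the previous sweep ends at $k_0$, choose such a $j$, larger than all those used before. Take every $(j^2+1)$th element of $\mathcal K_j\cap[k_0,\infty)$ as a window. This leaves room for a sweep of resolution $m'_j$ with $w=j^2$. Give its tests the gain $\Gamma=j2^j$.

On an $a$-exciting trajectory $\Gamma\alpha_k\ge cj$, so all tests are eventually valid. By Lemma 4, the error is then nonincreasing. After the sweep with index $j$ it is at most

$$Cj2^j\big(2^{-js'(d+1)/n}+e^{-\lambda j^2}\big),$$

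which tends to zero.

2) All thresholds on $j$ below depend on the trajectory only through $c$. In epoch $j$ we have $\Gamma\alpha_k\ge c\,2^{-\gamma}2^{(b-\gamma)j}$, so all tests are valid for large $j$. Write $E_j=\|\tilde\Theta(2^j)\|$, evaluated after the update at that time.

Since $b<d/n$, for large $j$ the sweep leaves an error of at most

$$C2^{bj}\big(m_j^{-(d+1)}+e^{-\lambda j^2}\big)\le2^{-j/n}.$$

Applying (12) to the long test gives

$$E_{j+1}\le C2^{bj}\Big(\min\{E_j,2^{-j/n}\}^{d+1}+e^{-\lambda2^{j-1}}\Big). \tag{13}$$

In particular, for large $j$,

$$E_{j+1}\le C2^{-(d/n-b)j}E_j+\tfrac12e^{-\lambda2^{j+1}/8}.$$

The coefficient of $E_j$ tends to zero, and $E_j\le\sqrt n$ always. Hence $2^{2bj}E_j\to0$, uniformly over the trajectories considered. Eventually $E_j\le1/2$ and $C2^{bj}E_j^{1/2}\le1/2$. Since $d\ge2$, (13) then implies

$$E_{j+1}\le\max\big\{E_j^{5/2},\,e^{-\lambda2^{j+1}/8}\big\}.$$

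The numbers $\mu_j=2^{-j}\ln(1/E_j)\ge2^{-j}\ln2$ thus satisfy $\mu_{j+1}\ge\min\{5\mu_j/4,\lambda/8\}$. It follows that

$$E_j\le e^{-\lambda2^j/8}\qquad\text{for all }j\ge j_c, \tag{14}$$

for some $j_c$. For $j\ge j_c$ and $t\in[2^j,2^{j+1}]$, monotonicity gives $\|\tilde\Theta(t)\|\le E_j\le e^{-\lambda t/16}$. ∎

*Remark 4:* For $\gamma>1/2$, part 2 allows $\sum_k\alpha_k^2<\infty$. Exponential convergence from an output is therefore compatible with a finite total amount of excitation. The rate $\lambda/16$ depends on neither $c$ nor $\gamma$, although the transient time does.

## V. Robustness Analysis

When the excitation fades and the noise persists, late windows may carry almost no information. The term $\delta$ in (7) prevents them from spoiling the estimate.

*Theorem 2:* Let Assumption 1 hold with $\bar\delta>0$, and let $\alpha_k\ge c(k+1)^{-\gamma}$ for all $k$. Use the doubling schedule with a known noise bound $\delta\in(0,\bar\delta]$. Then $\|\tilde\Theta(t)\|$ is eventually nonincreasing. There is also $\delta_c>0$ such that, if $\delta\le\delta_c$,

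$$\|\tilde\Theta(t)\|\le C\,\delta\,\big(\ln(1/\delta)\big)^{b}\qquad\text{for all }t\ge\frac{16}{\lambda}\ln\frac1\delta.$$

The constant $C$ is independent of $c$, $\delta$ and the trajectory.

*Proof:* Validity of a test does not involve $\delta$, so the first claim follows from Lemma 4.

Let $i$ be the least integer with $e^{-\lambda2^{i-1}}<\delta$, where $\delta$ is small. Then $2^i\le(4/\lambda)\ln(1/\delta)$. Every test in an epoch $j<i$ has $w\le2^{j-1}$, and hence $\delta\le e^{-\lambda w}$. In these epochs the proof of Theorem 1 applies with $C_1$ doubled. For small $\delta$ the index $i$ exceeds the resulting threshold, and (14) gives

$$E_i\le e^{-\lambda2^i/8}<\delta^{1/4}.$$

For $j\ge i$, Lemma 4 gives $E_{j+1}\le C2^{bj}(E_j^3+\delta)$. Therefore $E_{i+1}\le\delta^{1/2}$ for small $\delta$, and then $E_{i+2}\le C2^{bi}\delta$. The error does not increase after time $2^{i+2}\le(16/\lambda)\ln(1/\delta)$. ∎

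## VI. A Limiting Example

Consider the plant

$$\dot x_1=-x_1+x_1v^\top\Theta+u_1,\qquad \dot x_2=-x_2+u_2x_1,\qquad y=x_2. \tag{15}$$

Its input is $u=(u_1,u_2,v)$ with $v\in\mathbb R^n$. The set $\mathcal U$ is given by $|u_1|\le1$, $|u_2|\le1$ and $\sum_i|v_i|\le1/2$.

The square $\mathcal X=\mathcal Z=[-2,2]^2$ is forward invariant. The Jacobian is triangular, with diagonal entries $-1+v^\top\vartheta\le-1/2$ and $-1$. Thus Assumption 1 holds with $L=0$ and $\lambda=1/2$. If $x_1$ were measured, (15) would fall under [1].

*Theorem 3:* Let $d\ge1$ and $0<s<n/d$. There is $C_2=C_2(n,d,s)$ with the following property. Take any profile $a$ and any estimator for (15) of order $N\le B_d/(n+1)$. Then there are a Borel set $\mathcal W\subset\Omega$ with

$$|\mathcal W|\ge1-C_2\sum_ka_k^s$$

and, for each $\Theta\in\mathcal W$, a smooth input with values in $\mathcal U$, such that:

1. the trajectory from $x(0)=0$ has $\alpha_k\ge a_k$ for all $k$;
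2. the sequence $\hat\Theta(0),\hat\Theta(1),\dots$ is the same for all $\Theta\in\mathcal W$.

The inputs will make $x_1$ equal to a chosen function of the parameter while $u_2=0$. This function vanishes at the true parameter, so the output stays at zero when $u_2$ is switched on. Several such null readings determine $\Theta$. However, the estimator cannot remember enough about the functions to locate their common zero.

By adding idle states, assume $N=\lfloor B_d/(n+1)\rfloor$, and put $K=B_d-N$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$ in $n$ variables, with the monomials as an orthonormal basis.

For an integer $R$ fixed later, cut each window into $1+R(K+2)$ slots of equal length $\tau$. The first is a *reading slot*. It is followed by $R$ *rounds*, each consisting of $K+1$ *writing slots* and then one reading slot.

*Lemma 5:* Given $\bar p>0$, one can choose

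- a coordinatewise bijection $\omega:\Omega\to\Omega$ with derivatives in $[1/2,2]$;
- a fixed input for the reading slots;
- for each writing slot, an input that depends continuously on a polynomial $P\in\mathcal P$ with $\|P\|\le\bar p$, called the polynomial *written* in that slot.

These inputs are smooth, take values in $\mathcal U$, and vanish near the ends of their slots. If $Q_l$ is the sum of the polynomials written in round $l$, they have the following properties.

1. If $x=0$ at the start of round $l$, then $y=0$ in its writing slots. If also $Q_l(\omega(\Theta))=0$, then $y=0$ throughout the round and $x=0$ at its end.
2. For a constant $c_1\in(0,1]$, every solution $x'$ with parameter $\vartheta$ and any initial state satisfies $\|x_2'\|_k\ge c_1\max_l|Q_l(\omega(\vartheta))|$.

*Proof:* Measure time from the start of a slot. Choose disjoint open intervals $I_\nu\subset(0,\tau)$, indexed by the multi-indices $\nu$ of degree at most $d$, and a smooth compactly supported $V:(0,\tau)\to\mathbb R^n$ with $V=\nu$ on $I_\nu$.

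In a writing slot, take $u_2=0$ and $v=-\kappa\dot V$, where $\kappa\in(0,\ln2]$ is small enough for the input constraint. For parameter $\vartheta$,

$$x_1(\tau)=e^{-\tau}x_1(0)+\int_0^\tau e^{-(\tau-t)+\kappa V(t)^\top\vartheta}\,u_1(t)\,dt. \tag{16}$$

A nonnegative bump $u_1$ supported in $I_\nu$ contributes a positive multiple of $e^{\kappa\nu^\top\vartheta}$. Define

$$\omega_i(\vartheta)=\frac{e^{\kappa\vartheta_i}-1}{e^\kappa-1}.$$

Its derivative lies in $[e^{-\kappa},e^\kappa]\subset[1/2,2]$. The functions $e^{\kappa\nu^\top\vartheta}$ form a basis of $\{P\circ\omega:P\in\mathcal P\}$. Hence, in the $i$th writing slot of a round, a combination of fixed bumps depending linearly on $P$ makes the integral in (16) equal to $\eta e^{(K+1-i)\tau}P(\omega(\vartheta))$ for all $\vartheta$. A small fixed $\eta>0$ ensures $|u_1|\le1$.

In a reading slot, take $u_1=0$, $v=0$ and $u_2=\psi$, a fixed nonzero bump bounded by one. Let $X_l$, $0\le l\le R$, be the value of $x_1'$ at the start of the $l$th reading slot. Then

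$$X_l=e^{-(K+2)\tau}X_{l-1}+\eta\,Q_l(\omega(\vartheta))\qquad(l\ge1).$$

Within the $l$th reading slot,

$$x_2'(t)=e^{-t}\Big(x_2'(0)+X_l\int_0^t\psi\Big).$$

These formulas, together with $u_2=0$ in writing slots, give property 1. The functions $e^{-t}$ and $e^{-t}\int_0^t\psi$ are linearly independent, so $|X_l|\le C\|x_2'\|_k$. Since $\eta|Q_l(\omega(\vartheta))|\le|X_l|+|X_{l-1}|$, property 2 follows. ∎

We use $\bar p=K\sqrt{N+1}+\sqrt{n+1}$. The next lemma shows that a continuous estimator with $N$ states forgets $B_d-N$ independent directions in $\mathcal P$, just as a linear one does.

*Lemma 6:* Suppose that an admissible trajectory reaches the start of a round with $x=0$ and estimator state $\xi$. There are a compact connected set $\mathcal S\subset\mathcal P$, a polynomial $P^\circ$, and orthogonal polynomials $g_1,\dots,g_K$ of norm at least one, such that:

1. every $P\in\mathcal S$ can be written as a sum over the first $K$ slots so that, starting from $x=0$ and $\xi$, the estimator reaches one and the same state, whatever $P$ and $\Theta$ are;
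2. $\mathcal S$ contains $P^\circ+\sum_i\pm g_i$ for all choices of signs;
3. $P^\circ$ and all elements of $\mathcal S$ have norm at most $K\sqrt{N+1}$.

*Proof:* Suppose that slots $1,\dots,i-1$ have been treated and lead to a common estimator state. Since $i\le K$, there are $N+1$ orthonormal polynomials orthogonal to $g_1,\dots,g_{i-1}$. In slot $i$, write their combinations with coefficients in $[-1,1]^{N+1}$.

The output is zero during this slot. The estimator state at its end is therefore a continuous function of the coefficients, and it does not depend on $\Theta$. By Lemma 1, this function is constant on a compact connected set $\mathcal C_i$ containing points $P_i^+$ and $P_i^-$ of opposite faces. Put $g_i=(P_i^+-P_i^-)/2$. One of its coordinates has modulus one, so $\|g_i\|\ge1$.

Finally, take $\mathcal S=\mathcal C_1+\dots+\mathcal C_K$ and $P^\circ=\sum_i(P_i^++P_i^-)/2$. ∎

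The forgotten polynomials can be small simultaneously only on a small set.

*Lemma 7:* Let $0<s_1<n/d$. There is $C=C(n,d,s_1)$ such that, for all orthogonal $g_1,\dots,g_K\in\mathcal P$ of norm at least one and all $\epsilon>0$,

$$\big|\{\omega\in\Omega:\max_i|g_i(\omega)|\le\epsilon\}\big|\le C\epsilon^{s_1}.$$

*Proof:* Choose $\varrho\in(0,1)$ with $\varrho^n\,n/d=s_1$. Order monomials lexicographically, comparing the exponent of $\omega_n$ first.

We claim that every Borel set $E\subset[0,1]^n$ of positive measure admits $\sigma_1,\dots,\sigma_n\in(0,1]$ with

$$|E|\le C(\sigma_1\cdots\sigma_n)^{\varrho^n},\qquad \sup_E|P|\ge\prod_i(\sigma_i/4)^{\nu_i} \tag{17}$$

for every polynomial $P$ whose leading term is $\omega^\nu$ with coefficient one. For $n=1$, take $\sigma_1=|E|$ and use Lemma 2.

For $n>1$, let $E_\sigma\subset[0,1]^{n-1}$ consist of the points over which the section of $E$ has length at least $\sigma$. Put $A=\sup_\sigma\sigma|E_\sigma|$. Since $|E_\sigma|\le1$,

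$$|E|=\int_0^1|E_\sigma|\,d\sigma\le\int_0^1(A/\sigma)^\varrho\,d\sigma=\frac{A^\varrho}{1-\varrho}.$$

Choose $\sigma_n$ with $\sigma_n|E_{\sigma_n}|\ge A/2$, and apply the induction hypothesis to $E_{\sigma_n}$ with the same $\varrho$. This gives the first inequality in (17).

For the second, write $P=P'\omega_n^{\nu_n}$ plus lower powers of $\omega_n$, where $P'$ is a polynomial in the other variables. On a section over $E_{\sigma_n}$, Lemma 2 gives $\sup|P|\ge|P'|(\sigma_n/4)^{\nu_n}$. The induction hypothesis for $P'$ completes the claim.

Now let $E$ be the compact set in the lemma. We may assume $|E|>0$ and $\epsilon\le1$. List the monomials of $\mathcal P$ in increasing order. Let $D_i$ be the determinant of the first $i$ monomials evaluated at $i$ points of $E$, with $D_0=1$.

As a function of the last point, $D_i/D_{i-1}$ has the $i$th monomial as its leading term. Choosing the points successively by (17), we obtain

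$$|D_{B_d}|\ge\big(4^{-n}\sigma_1\cdots\sigma_n\big)^{dB_d/(n+1)}.$$

Here $\sum_\nu\nu_i=dB_d/(n+1)$, by symmetry among $\nu_1,\dots,\nu_n$ and $d-\sum_i\nu_i$.

On the other hand, complete the $g_i/\|g_i\|$ to an orthonormal basis of $\mathcal P$. This change of basis preserves $|D_{B_d}|$. On $E$, $K$ of the basis elements are bounded by $\epsilon$ and the others by $\sqrt{B_d}$. Thus

$$|D_{B_d}|\le C\epsilon^K\le C\epsilon^{nB_d/(n+1)}.$$

Comparing the two bounds gives $\sigma_1\cdots\sigma_n\le C\epsilon^{n/d}$, and (17) finishes the proof. ∎

*Proof of Theorem 3:* Fix $s_1\in(s,n/d)$ and an integer $R\ge(2n+s)/(1-s/s_1)$. All constants below depend only on $n,d,s$. Label each parameter by $\omega=\omega(\Theta)$, and put $\beta_k=2a_k/c_1$. There is nothing to prove unless $C_2\sum a_k^s<1$. Taking $C_2\ge(2/c_1)^s$, we may assume $\beta_k\le1$.

We maintain a Borel set of *survivors*, initially all of $\Omega$. Each survivor has its own input. At the start of every window and every round, all survivors have $x=0$, have produced zero output so far, and share one estimator state.

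We show that window $k$ removes a set of measure at most $C\beta_k^s$. For $C_2$ large, survivors therefore exist at every stage, as Lemma 6 requires. If $a_k=0$, apply zero input and remove nothing. Otherwise write $\beta=\beta_k$ and $\epsilon=\beta^{s/s_1}$. The initial reading slot preserves the stated properties.

*Step 1: One round.* Apply Lemma 6 to the common state. Remove the survivors with $\max_i|g_i(\omega)|\le(n+1)\epsilon$. By Lemma 7, their measure is at most $C\beta^s$.

For a remaining $\omega$, the values $P(\omega)-P^\circ(\omega)$ with $P\in\mathcal S$ form an interval, because $\mathcal S$ is connected. This interval contains $\pm\sum_i|g_i(\omega)|$. For every $|\rho|\le n+1$ there is thus $P_{\omega,\rho}\in\mathcal S$ with

$$P_{\omega,\rho}(\omega)-P^\circ(\omega)=\epsilon\rho.$$

The set of all triples $(\omega,\rho,P)\in\Omega\times[-n-1,n+1]\times\mathcal S$ solving this equation is compact. So the choice can be made Borel in $(\omega,\rho)$, for instance by taking the lexicographically least coefficient vector.

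Let $(r_0,r)\in[-1,1]\times[-1,1]^n$ be common to all survivors. It is chosen in Step 2. Survivor $\omega$ writes $P_{\omega,\rho}$, with $\rho=r_0+r^\top\omega$, over the first $K$ slots. In the last writing slot, every survivor writes the polynomial $\omega'\mapsto-P^\circ(\omega')-\epsilon(r_0+r^\top\omega')$, whose norm is at most $\bar p$. The sum written in the round is

$$Q^\omega(\omega')=(P_{\omega,\rho}-P^\circ)(\omega')-\epsilon(r_0+r^\top\omega'),\qquad Q^\omega(\omega)=0. \tag{18}$$

By Lemma 5, the output stays at zero and the plant returns to $x=0$. The estimator state is common after $K$ slots, and the remaining data are common. Hence the state is common at the end of the round.

*Step 2: Choice of $(r_0,r)$.* For $\mathbf p=(\omega',\mathbf e)$, with $\omega'\in\Omega$ and $\mathbf e$ a unit vector, define the mean slope

$$\mathsf D(\omega,\mathbf p)=\int_0^1\mathbf e^\top\nabla Q^\omega\big(\omega+\mu(\omega'-\omega)\big)\,d\mu.$$

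The polynomials (18) are uniformly bounded, so $\mathsf D$ is uniformly Lipschitz in $\mathbf p$. At the start of the window, fix a net $\mathcal A$ of at most $C\beta^{-2n}$ points $\mathbf p$. Choose it so that moving any $\mathbf p$ to a nearest net point changes every such slope by at most $\beta$.

Call $(\omega,\mathbf p)\in\Omega\times\mathcal A$ *unresolved* after $l$ rounds if $\omega$ still survives and $|\mathsf D(\omega,\mathbf p)|\le2\beta$ in each of those rounds. Let $\Pi_l$ be the measure of the unresolved pairs, using counting measure on $\mathcal A$. Then $\Pi_0\le C\beta^{-2n}$.

In round $l$, fix a pair $(\omega,\mathbf p)$ with $\omega$ surviving, and let $(r_0,r)$ vary. By (18), $\mathsf D(\omega,\mathbf p)$ equals a function of $\rho$ alone, minus $\epsilon\,\mathbf e^\top r$. The substitution $(r_0,r)\mapsto(\rho,r)$ has Jacobian one, and $|\rho|\le n+1$. For fixed $\rho$, the condition $|\mathsf D|\le2\beta$ confines $r$ to a slab of width $4\beta/\epsilon$. This condition therefore holds for at most a fraction $C\beta/\epsilon$ of the choices of $(r_0,r)$.

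By Fubini's theorem, some choice gives $\Pi_l\le C(\beta/\epsilon)\Pi_{l-1}$. Fix that choice before starting the next round. After $R$ rounds,

$$\Pi_R\le C\beta^{-2n}\beta^{R(1-s/s_1)}\le C\beta^s.$$

Remove every survivor that belongs to an unresolved pair. The total loss in the window is at most $C\beta^s$.

*Step 3: Excitation.* Let $\omega=\omega(\Theta)$ survive the window, and let $\omega'=\omega(\vartheta)\ne\omega$. Take $\mathbf e=(\omega'-\omega)/\|\omega'-\omega\|$. In some round $l$, the slope at the net point nearest to $(\omega',\mathbf e)$ exceeds $2\beta$ in modulus. The slope at $(\omega',\mathbf e)$ then exceeds $\beta$ in modulus. Since $Q_l^\omega(\omega)=0$,

$$|Q_l^\omega(\omega')|\ge\beta\|\omega'-\omega\|\ge\tfrac12\beta\|\vartheta-\Theta\|.$$

The true output is zero, so Lemma 5 gives $\alpha_k\ge c_1\beta/2=a_k$.

Let $\mathcal W$ be the set of parameters that are never removed. Returning from $\omega$ to $\Theta$ multiplies the lost measure by at most $2^n$, which gives the stated bound. At integer times, all these parameters have the same $\xi$, and $u=0$, $y=0$. By (4), they have the same estimate. ∎

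Combining the two directions gives the main result.

*Theorem 4:* Fix $n\ge1$ and a profile $a$, and let $\delta=0$. For estimators in the sense of Definition 3, the following are equivalent:

1. $\sum_ka_k^s=\infty$ for some $s>0$;
2. every plant (1) satisfying Assumption 1 has an $a$-convergent estimator of finite order;
3. the plant (15) has an $a$-convergent estimator of finite order.

For $a_k=(k+1)^{-\gamma}$ with $\gamma>0$, the least such order $N_*$ for (15) satisfies

$$\frac{B_{\lceil n\gamma\rceil-1}}{n+1}<N_*\le2B_{\lfloor n\gamma\rfloor}+B_{2\lfloor n\gamma\rfloor}+n. \tag{19}$$

Consequently, $N_*\asymp\gamma^n$ as $\gamma\to\infty$ with $n$ fixed, and $\ln N_*\asymp n$ as $n\to\infty$ with $\gamma$ fixed. If $\gamma$ varies with $n$, then $N_*$ is polynomially bounded in $n$ if and only if $n\gamma$ is bounded.

*Proof:* Theorem 1 gives 1)⇒2), and 2)⇒3) is immediate.

Suppose that $d\ge1$ and $\sum a_k^s<\infty$ for some $0<s<n/d$. Apply Theorem 3 to the profile $\min\{c,a_k\}$, which is at least $ca_k$ for $c\le1$. By dominated convergence, $\sum_k\min\{c,a_k\}^s\to0$ as $c\to0$. Hence $|\mathcal W|>0$ for small $c$. All the resulting trajectories are $a$-exciting, and their common sequence of estimates can converge to at most one parameter. So no estimator of order at most $B_d/(n+1)$ is $a$-convergent.

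If 1) fails, this argument applies for every $d$, and 3) fails.

For the power profile, the argument applies whenever $1\le d<n\gamma$. This proves the left side of (19), which is trivial when $n\gamma\le1$. The right side is Theorem 1 with $s=1/\gamma$, $d=\lfloor n\gamma\rfloor$ and $q=2$.

The remaining claims follow from three estimates: $B_d\asymp d^n$ for fixed $n$, $B_d\asymp n^d$ for fixed $d$, and $2^{\min\{n,d\}}\le B_d\le2^{n+d}$. ∎

*Remark 5:* Theorem 3 also limits transients at a constant excitation level $c$. For any $s<n/d$, an estimator of order at most $B_d/(n+1)$ can be kept from distinguishing half of the parameter box for $\lfloor c^{-s}/(2C_2)\rfloor$ windows. Each of those windows alone determines the parameter.

*Remark 6:* Necessity is a worst-case statement, and its inputs depend on the estimator and on $\Theta$. It does not exclude better results for special plants such as those of [5], [6], for typical inputs, or for randomized or discontinuous estimators. It also does not settle the case in which $c$ is known from $k=0$ and the order may depend on $c$. Knowing the constant only for sufficiently large $k$ does not help, because $\min\{c,a_k\}=a_k$ eventually in the proof above.

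## VII. Conclusion

For smooth plants with bounded trajectories and a contracting frozen-parameter observer, deterministic continuous estimators of finite order can handle exactly those excitation profiles for which some positive power is not summable. Polynomially fading excitation still permits exponential convergence, with nearly linear sensitivity to small output noise of known bound. In the worst case its price is an order exponential in the number of parameters, and the finite-excitation guarantee of [1] has no counterpart for this class. Closing the gap in (19) and finding the threshold for randomized estimators are left open.
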